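# On the Performance Limits of Map-Aware Network Localization in Non-Convex Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform map has infinite Fisher information, so the Bayesian Cramér–Rao bound does not say what it adds to a set of measurements. This paper quantifies that contribution for $N$ agents placed independently and uniformly in a map with obstructions, and observed through linear measurements in Gaussian noise. Each piece of wall acts as a measurement along its normal. Its information is proportional to its size, divided by the map area and by the root mean square error in that direction. This self-consistent rule defines a matrix $B$, and three results are proved. a) For polyhedral maps whose walls satisfy a non-cancellation condition, including all unions of axis-parallel rectangles, the optimal error covariance lies between $cB/\log 2N$ and $CB\log^3 2N$. This holds for every network and noise level, with constants depending only on the map. b) The same bounds hold for Lipschitz maps if the error ellipses of $B$ have bounded eccentricity, with constants also depending on that bound. c) At high signal-to-noise ratio, $B$ is asymptotically exact when white noise dominates each agent's predicted error by a polylogarithmic margin.

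## I. Introduction

The accuracy of a localization network is usually analysed by adding Fisher information matrices, one for each source of knowledge [1]. Maps do not fit this scheme, because the prior they define is discontinuous at every wall.

Montorsi, Mazuelas, Vitetta and Win [2] studied this difficulty for a single agent. They obtained an additive Bayesian Cramér–Rao bound (BCRB) by smoothing the map, at the cost of a free constant. They also derived Ziv–Zakai and Weiss–Weinstein bounds, which need no smoothing but are not additive. Tightness was assessed mainly by simulation. Their work leaves open which matrix should be added to the measurement information to obtain the accuracy that is actually achievable. The question matters most in networks, where a wall near one agent helps all the others.

Several related results are known. Weighted BCRBs [3], [4] and the bound of [5] for log-concave priors avoid infinite prior information, but give lower bounds only. Discontinuous densities have a classical asymptotic theory in fixed dimension [6]. Finite-sample results exist for a single location parameter [7], [8], and for regression with uniform noise under assumptions on the design [9]. In [9] the feasible set is convex, whereas obstructions can split the posterior of a network into exponentially many pieces. To my knowledge, no matching bounds have been published for that situation.

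This paper introduces an equivalent Fisher information of a map, with the following features:

1. It is an explicit integral over the walls and is added to the measurement information.
2. For the maps and networks of Theorem 1, it determines the whole error covariance up to map-dependent constants and powers of $\log 2N$. Neither convexity nor connectedness is required.
3. In the high signal-to-noise regime of Theorem 2, it gives the exact constant.

The proofs borrow several ideas. For a rectangle, the defining equation is a version of the equation for $\ell_1$ Lewis weights [10], and its contraction property follows [11]. Adding noise deliberately and using the smoothed Fisher information appears in [7]. Removing a smoothing gradually is the idea of graduated non-convexity [12], and local log-concavity of posteriors is used in [13]. The derivative estimate in Lemma 1 is the strong self-concordance of [14].

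Section II describes the model, Section III states the results, Section IV evaluates them in examples, and Section V concludes. The proofs are in the Appendices.

*Notations:* $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\|X\|$ is the operator norm. $X_{ii}$ is the $d\times d$ diagonal block of agent $i$. The positive constants $c,C$ may change from line to line. They depend only on the map and, in case (b) of Theorem 1, on the bound $E$. We write $X\asymp Y$ for $cY\preceq X\preceq CY$, and $X\sim Y$ for $(1-o(1))Y\preceq X\preceq(1+o(1))Y$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_\tau$ is the centred Gaussian density with covariance $\tau^2I$.

## II. Reference Scenario and Map Modelling

### A. Map Modelling

The positions $p_1,\dots,p_N$ are independent and uniform on a bounded open set $\mathcal R\subset\mathbb R^d$ of area (volume) $A$. Coordinates are chosen so that $\mathcal R$ lies in the unit ball. The outer unit normal is $\nu$. Two classes of maps are considered:

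- A *polyhedral map* is the interior of a finite union of full-dimensional convex polytopes. Its *walls* are the $(d-1)$-dimensional faces of its boundary.
- A *Lipschitz map* has Lipschitz boundary, which may be curved.

A wall direction $\pm\nu$ of a polyhedral map is *unbalanced* if, in some hyperplane orthogonal to $\nu$, the walls facing $\nu$ and those facing $-\nu$ have different total size. Equivalently, the density of $\nu^Tp_i$ has a jump.

All wall directions are unbalanced if no hyperplane contains walls facing both ways. The same is true of every finite union of axis-parallel rectangles, because of its outermost walls.

### B. Observation Modelling

Let $p=(p_1,\dots,p_N)\in\mathbb R^n$, with $n=dN$. The system observes
$$z=Hp+\eta,\qquad J=H^TH,$$
where $\eta$ is standard Gaussian and independent of $p$. The matrix $H$ is arbitrary, and the measurement information $J$ may be singular. The model covers absolute and relative position measurements and, after whitening, correlated noise. The Gaussian model of [2] is a case with $N=1$.

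The quantity of interest is the minimum mean square error (MMSE) matrix
$$M=\mathbb E\,\mathrm{Cov}(p\mid z).$$

## III. Performance Bounds for Map-Aware Networks

### A. The Equivalent Information of a Map

For a positive definite $d\times d$ matrix $S$, define
$$J_{\mathcal R}(S)=\frac{\kappa}{A}\int_{\partial\mathcal R}\frac{\nu\nu^T}{\sqrt{\nu^TS\nu}},\qquad \kappa=\int_{\mathbb R}\frac{\varphi(t)^2}{\Phi(t)}\,dt\approx0.903, \tag{1}$$
where the first integral is with respect to surface measure. Let $B\succ0$ solve
$$B^{-1}=J+\mathrm{diag}\{J_{\mathcal R}(B_{11}),\dots,J_{\mathcal R}(B_{NN})\}. \tag{2}$$
The solution exists, is unique, and can be found by iteration (Appendix A).

### B. Matching Bounds

**Theorem 1.** *Assume one of the following:*

*(a) $\mathcal R$ is polyhedral and all its wall directions are unbalanced.*

*(b) $\mathcal R$ is Lipschitz and every $B_{ii}$ has condition number at most $E$.*

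*Then*
$$\frac{c}{\log 2N}\,B\;\preceq\;M\;\preceq\;C\log^3(2N)\,B, \tag{3}$$
*with constants independent of $N$ and $J$. The lower bound holds for every polyhedral map.*

The two bounds are proved in Appendices B and C. Some consequences follow.

1. Since (3) is a matrix inequality, it covers individual positions, relative positions and every other linear function of $p$.
2. The information in a map is not a fixed matrix. It grows as the reciprocal of the root mean square error that the network attains.
3. Hypothesis (b) holds automatically for Lipschitz maps when $J=J_0\otimes I_d$, with $E$ depending only on the map (Appendix A).
4. The logarithm in the lower bound is necessary, and neither the condition on the walls nor that on $B_{ii}$ can be dropped (Section IV-C). The exponent 3 is not claimed to be optimal.

### C. The Exact Constant

The constants in (3) hide the numerical effect of wall sizes and area. The next result shows that (1) accounts for it exactly when white noise dominates each agent's residual error.

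**Theorem 2.** *Fix a Lipschitz map. Consider a sequence of networks observing $z=p+\sigma\eta+b$, where $b$ is centred Gaussian with covariance $K\succeq0$ and independent of $(p,\eta)$. Thus $J=(\sigma^2I+K)^{-1}$. Put*
$$\rho=\sigma^{-1}\max_i\big\|[K(K+\sigma I)^{-1}]_{ii}\big\|.$$
*If $\sigma\to0$ and $\rho\log^3(N/\sigma)\to0$, then*
$$M\sim B\sim\Big(J+I_N\otimes\frac{\kappa}{\sigma A}\int_{\partial\mathcal R}\nu\nu^T\Big)^{-1}. \tag{4}$$

Up to constants, $\rho$ is the largest predicted residual variance of a block $b_i$, divided by $\sigma^2$. The correlated noise may itself be much larger than $\sigma$, and its rank may grow with $N$. The proof is in Appendix D.

## IV. Results for Specific Networks and Maps

### A. A Ring Without Anchors

Suppose that consecutive agents on a cycle measure their relative position with noise covariance $\sigma^2I_d$, where $\sigma\le1$. Put $\ell=1/N+\sigma^{2/3}$. The diagonal entries of $(J+I/\ell)^{-1}$ are
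$$\frac1N\sum_{j=0}^{N-1}\Big(\frac{4\sin^2(\pi j/N)}{\sigma^2}+\frac1\ell\Big)^{-1}\asymp\frac\ell N+\sigma\sqrt\ell\asymp\ell^2 .$$
This matrix therefore solves (2) up to constants. By (5) below and Theorem 1, each agent's MMSE in any Lipschitz map is
$$N^{-2}+\sigma^{4/3},$$
up to the factors in (3).

Any fixed positive definite map information would give order $N^{-1}+\sigma$. For $\sigma=N^{-3/2}$ this exceeds the true MMSE by a factor of at least $cN/\log^3 2N$. A BCRB with fixed smoothing thus cannot serve as a lower bound for networks in a sharp map.

### B. A Common Offset

In Theorem 2, let all agents share one offset with covariance $I_d$. Then $\rho\le1/(N\sigma)$. If $\sigma\to0$ and $N\sigma/\log^3(2N)\to\infty$, the error covariance of the centroid of the network is asymptotic to
$$\frac{\sigma A}{\kappa N}\Big(\int_{\partial\mathcal R}\nu\nu^T\Big)^{-1}.$$
Interior walls count with their full size, whatever their fixed thickness. Map details that hardly affect a single agent, as observed in [2], can therefore determine the collective error of a network.

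### C. The Limits of Theorem 1

In the plane, measure all differences of abscissae, let their noise tend to zero, and leave the ordinates unmeasured. Estimating an abscissa becomes a location problem with $N$ samples from the abscissa density.

The classical variance orders are $1/(N\log N)$ for a triangular density and $N^{-4/3}$ for a semicircular one [6]. They correspond to squared Hellinger distances of order $t^2\log(1/t)$ and $t^{3/2}$ under a shift $t$. The order of $B$ follows from (5), using the trial matrix $(J+I_N\otimes D)^{-1}$.

| Map | $D$ | Predicted by $B$ | MMSE |
|---|---|---|---|
| Square tilted by $45^\circ$ | $I_2$ | $1/N$ | $1/(N\log N)$ |
| The same square, with its right half slid upwards | $\mathrm{diag}\{N,1\}$ | $1/N^2$ | $1/(N\log N)$ |
| Disc | $\mathrm{diag}\{\log N,1\}$ | $1/(N\log N)$ | $N^{-4/3}$ |

The first map attains the logarithm in the lower bound. In the second, the vertical walls cancel and the upper bound fails. In the third, the eccentricity is unbounded and the lower bound fails.

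## V. Conclusion

For independent agents and linear Gaussian measurements, equation (2) brings maps with obstructions into the additive Fisher information framework. It determines the optimal covariance up to map-dependent constants and logarithms under the hypotheses of Theorem 1, and asymptotically exactly under those of Theorem 2. Open problems include removing the logarithms from the upper bound, treating curved walls with very eccentric errors, and allowing nonlinear measurements.

## Appendix A: The Fixed Point

Let $T(B)$ be the inverse of the right side of (2). If $B\preceq tB'$ with $t\ge1$, then (1) gives $T(B)\preceq\sqrt t\,T(B')$. So $T$ contracts by a factor $1/2$ in Thompson's metric
$$\inf\{\log t:\ t^{-1}B'\preceq B\preceq tB'\},$$
which is complete on the positive definite matrices. This proves existence, uniqueness and convergence of the iteration. It also gives
$$t^{-1}\tilde B\preceq T(\tilde B)\preceq t\tilde B\quad\Longrightarrow\quad t^{-2}\tilde B\preceq B\preceq t^2\tilde B. \tag{5}$$

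If $J=J_0\otimes I_d$, the same argument solves $B_0^{-1}=J_0+\mathrm{diag}\{(B_0)_{ii}^{-1/2}\}$. Then (5) gives $B\asymp B_0\otimes I_d$, which proves comment 3.

The two cases of Theorem 1 are treated together. For polyhedral maps, let $\mathcal V$ be the set of lines spanned by wall normals. In case (b), let $\mathcal V=\{\mathbb R^d\}$. For a *pair* $k=(i,V)$ with $V\in\mathcal V$, let $P_k$ be the orthogonal projection of $\mathbb R^n$ onto the copy of $V$ belonging to agent $i$. Put $\ell_k^2=\mathrm{tr}(P_kB)$. In both cases,
$$B^{-1}\asymp J+\sum_k\frac{P_k}{\ell_k},\qquad P_kBP_k\asymp\ell_k^2P_k. \tag{6}$$

## Appendix B: Derivation of the Lower Bound

The first lemma bounds the effect of the map by that of extra measurements whose standard deviations are the distances to the walls.

**Lemma 1.** *Let $\Omega\subset\mathcal R^N$ be open and of full measure. Let $P_j$ be finitely many orthogonal projections with $\sum_jP_j\succ0$. Let $s_j:\Omega\to(0,2]$ satisfy $|s_j(p)-s_j(p')|\le|P_j(p-p')|$, with $\min_js_j\to0$ at $\partial\Omega$. Then*
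$$M\succeq\tfrac14\,\mathbb E F^{-1},\qquad F=J+\sum_j\frac{P_j}{s_j(p)^2}.$$

*Proof.* Fix $v\in\mathbb R^n$ and let $\hat p=\mathbb E[p\mid z]$. For a Lipschitz vector field $a$ with compact support in $\Omega$, integration by parts gives
$$\mathbb E\big[v^T(\hat p-p)\,(\mathrm{div}\,a+a^TH^T\eta)\big]=\mathbb E\,v^Ta .$$
Also $\int(\mathrm{div}\,a)^2=\int\mathrm{tr}[(Da)^2]$, by mollification and two integrations by parts. Cauchy–Schwarz yields the weighted BCRB
$$v^TMv\ge\frac{(\mathbb E\,v^Ta)^2}{\mathbb E\,a^TJa+\mathbb E\,\mathrm{tr}[(Da)^2]}. \tag{7}$$

Take $a=F^{-1}v$. Put $\Gamma_j=P_jF^{-1/2}/s_j$ and $Y_j=(P_ja/s_j)\nabla s_j^T$. Since $\nabla s_j=P_j\nabla s_j$ almost everywhere,
$$F^{1/2}(Da)F^{-1/2}=2\sum_j\Gamma_j^TY_j\Gamma_j,\qquad\sum_j\Gamma_j^T\Gamma_j\preceq I .$$
The squared Hilbert–Schmidt norm of this matrix is at most $4\sum_j\|Y_j\|_{\rm HS}^2\le4a^T(F-J)a$, and it bounds $\mathrm{tr}[(Da)^2]$. The denominator in (7) is therefore at most $4\,\mathbb E\,v^TF^{-1}v$.

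To obtain compact support, multiply $a$ by $\chi=(1-\varepsilon\sum_j|\log s_j|)_+$. Here $|F^{-1/2}\nabla\log s_j|\le1$ and $|F^{1/2}a|$ is bounded. The extra derivative term in the last display is thus uniformly $O(\varepsilon)$. Let $\varepsilon\to0$. ∎

We next deduce that
$$M\succeq c\,\mathbb E\Big(J+\sum_k\frac{P_k}{u_k^2}\Big)^{-1}, \tag{8}$$
where the sum is over pairs and the $u_k$ are independent and uniform on $[0,1]$.

In case (b), use $s_i=\mathrm{dist}(p_i,\partial\mathcal R)$. Since $\Pr(s_i<t)\le Ct$, the variable $s_i$ stochastically dominates $cu_i$, and (8) follows.

For a polyhedral map, use the distances from each agent to all hyperplanes containing walls. For one agent, order these hyperplanes by increasing distance and greedily select a basis of normals. Every normal is a combination, with bounded coefficients, of selected normals whose distances are no larger. Hence, up to a constant factor in $F$, only the $d$ selected terms are needed.

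Condition on a selected basis of positive probability. Its distances form a vector $s\in[0,2]^d$ with bounded density. We claim that $s$ stochastically dominates $c_0u$, where $u$ is uniform on $[0,1]^d$ and $c_0$ is small.

Let $\mathcal D\subset[0,2]^d$ be a coordinatewise decreasing set. If it contains $(c_0,\dots,c_0)$, then $\Pr(c_0u\in\mathcal D)=1$. Otherwise it is covered by the $d$ boxes in which one coordinate is at most $c_0$. By monotonicity, its relative volume in each box is at most $\Pr(c_0u\in\mathcal D)$. Thus
$$\Pr(s\in\mathcal D)\le Cd\,2^{d-1}c_0\Pr(c_0u\in\mathcal D),$$
which proves the claim.

The quantity $v^TF^{-1}v$ is nondecreasing in each distance. We may therefore substitute independent uniform distances, agent by agent, and then add terms for the unselected directions. This proves (8).

**Lemma 2.** *Let $\Pi_k$ be nonzero orthogonal projections of rank at most $d$, and let $w_k>0$ satisfy $\sum_kw_k\Pi_k\preceq I_n$. Then*
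$$\mathbb E\Big(I+\sum_k(w_k/u_k)^2\,\Pi_k\Big)^{-1}\succeq\frac{c}{\log 2n}\,I .$$

*Proof.* Put $R=4n$, $\xi_k=\min(w_k/u_k,R)^2$ and $W=\sum_k\xi_k\Pi_k$. For $t\ge2$ define
$$G(t)=(t^2I+W)^{-1},\qquad\varepsilon(t)=\|I-t^2\mathbb EG(t)\|.$$
Choose a unit vector $v$ attaining $\varepsilon=\varepsilon(t)$. Put $h=G(t)v$ and $a=\mathbb E\,v^Th=(1-\varepsilon)/t^2$. Then
$$\mathbb E\,v^TWh=\varepsilon,\qquad \mathbb E\,h^TWh=a-t^2\mathbb E|h|^2\le a-t^2a^2\le\varepsilon/t^2. \tag{9}$$

Write $\Pi_k=O_kO_k^T$, where $O_k$ has orthonormal columns. Let $G_k$ be $G(t)$ with term $k$ removed, and put $g_k=O_k^TG_kO_k$ and $y_k=O_k^TG_kv$. These are independent of $\xi_k$, and
$$O_k^Th=(I+\xi_kg_k)^{-1}y_k .$$

For a scalar $0<g\le t^{-2}$ and $m=\min(g^{-1/2},R)\ge2$,
$$\beta_1(g):=\mathbb E\frac{\xi_k}{1+g\xi_k}\le2w_km,\qquad \beta_2(g):=\mathbb E\frac{\xi_k}{(1+g\xi_k)^2}\ge\frac{w_km}{16}.$$
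The first bound follows by integrating $\min(w_k^2/u^2,m^2)$. The second uses only $u_k\in[w_k/m,2w_k/m]$.

The two expectations in (9) equal $\sum_k\mathbb E\,v^TO_k\beta_1(g_k)y_k$ and $\sum_k\mathbb E\,y_k^T\beta_2(g_k)y_k$. Cauchy–Schwarz and $\sum_kw_k|O_k^Tv|^2\le1$ give
$$\varepsilon(t)\le\frac{64}{t^2}\max_k\mathbb E\,m_k,\qquad m_k=\min\big(\lambda_{\min}(g_k)^{-1/2},R\big).$$

For $r\ge t$ we have $g_k\succeq O_k^TG(r)O_k$. So $m_k>2r$ implies $\mathrm{tr}[O_k^T(I-r^2G(r))O_k]>3/4$, and Markov's inequality gives $\Pr(m_k>2r)\le2d\,\varepsilon(r)$. With $C_1=256d$, it follows that
$$\varepsilon(t)\le\frac{C_1}{t^2}\Big(t+\int_t^R\varepsilon(r)\,dr\Big),$$
where an integral over an empty range is zero.

Let $\Sigma=\int_{2C_1}^R\varepsilon$. Integrating the last inequality gives $\Sigma\le C_1\log R+\Sigma/2$. Hence $\varepsilon(t)\le1/2$ for $t^2=C\log R$ with $C$ large.

Finally, truncation changes $W$ with probability at most $\sum_kw_k/R\le1/4$, and $G(t)\preceq t^{-2}I$. The expected inverse in the statement is therefore at least $I/(4t^2)$. ∎

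By (6), $B^{1/2}P_kB^{1/2}\asymp\ell_k^2\Pi_k$, where $\Pi_k$ is the projection onto its range. Also $\sum_k\ell_k\Pi_k\preceq CI$ and $B^{1/2}JB^{1/2}\preceq CI$. Lemma 2 with $w_k=\ell_k/C$, combined with (8), proves the lower bound in (3).

## Appendix C: Derivation of the Upper Bound

The map is first blurred until the posterior is log-concave, and the blur is then removed in steps. At each step, the previous estimate identifies a convex set that probably contains the truth and on which the next posterior is strongly log-concave.

### 1. Blurred Problems

In a *blurred problem* the unknown is $x=p+W$ and the observation is $Hx+\eta$. The blocks $W_i$ are independent centred Gaussians, independent of $(p,\eta)$. Their covariances may depend on independent random labels known to the observer. Estimators may use auxiliary randomness.

Suppose that $x'=x+W'$ is more blurred than $x$. An observer of $Hx+\eta$ can draw $W'$, add $HW'$ to the data, estimate $x'$, and subtract $W'$. Thus *any error distribution achievable in a more blurred problem is achievable in a less blurred one*, including the original problem.

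Call a blurred problem *$(Q,\varepsilon)$-localized*, where $Q\succ0$, if the observer can construct a closed convex set $\mathcal C$, possibly empty, such that:

- $\Pr(x\notin\mathcal C)\le\varepsilon$;
- the Hessian of the negative log posterior is at least $Q$ throughout $\mathcal C$.

**Lemma 3.** *Suppose that a problem is $(Q,\varepsilon)$-localized, and let $L\ge1$.*

*(i) Some estimator has an error $e$ with $|P_ke|^2\le2L\,\mathrm{tr}(P_kQ^{-1})$ for all $k$, except with probability $\varepsilon+CNe^{-L}$.*

*(ii) If a problem that is at least as blurred is $(Q_0,0)$-localized, then the MMSE matrix is at most $Q^{-1}+C\sqrt\varepsilon\,Q_0^{-1}$.*

*Proof.* The Brascamp–Lieb inequality [15] states that a density on a convex set, whose negative logarithm has Hessian at least $Q$, has covariance at most $Q^{-1}$. Applied to exponential tilts, it shows that each centred linear functional $v^Tx$ is sub-Gaussian with variance parameter $v^TQ^{-1}v$.

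For (i), use the mean of the posterior restricted to $\mathcal C$, and a union bound over orthonormal bases of the ranges of the $P_k$.

For (ii), let $x^*$ be a conditionally independent posterior sample. The MMSE in direction $v$ is $\frac12\mathbb E(v^T(x-x^*))^2$. The event $\{x,x^*\in\mathcal C\}$ contributes at most $v^TQ^{-1}v$, and its complement has probability at most $2\varepsilon$. Comparing $x$ and $x^*$ with the estimator transferred from the more blurred problem gives $\mathbb E(v^T(x-x^*))^4\le C(v^TQ_0^{-1}v)^2$. Cauchy–Schwarz completes the proof. ∎

### 2. Curvature of a Blurred Map

In this subsection $p$ denotes the position of one agent, with density $f$. Fix $V\in\mathcal V$, with orthogonal projection $P$. Let $g$ be the density of $Pp$, let $U=g*\varphi_\tau$, and let $\mathcal I_\tau$ be the Fisher information matrix of $U$. We first show that
$$\mathcal I_\tau\succeq(c/\tau)P\qquad(0<\tau\le1). \tag{10}$$

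Put $\mathcal H(h)=\|\sqrt{g(\cdot+h)}-\sqrt g\|_2^2$. The map has finite perimeter, so $\mathcal H(h)\le\|g(\cdot+h)-g\|_1\le C|h|$. For small $h\in V$ we also have $\mathcal H(h)\ge c|h|$. In case (a) this follows from the jump of $g$. In case (b), it holds because $\mathcal H(h)=|\mathcal R\triangle(\mathcal R+h)|/A$ is subadditive and equals 2 for $|h|\ge2$.

Convexity of the squared Hellinger distance gives $\|\sqrt U-\sqrt g\|_2^2\le C\tau$. Consequently, for small $h$,
$$\tfrac12(h^T\mathcal I_\tau h)^{1/2}\ge\|\sqrt{U(\cdot+h)}-\sqrt U\|_2\ge\sqrt{c|h|}-2\sqrt{C\tau}.$$
Taking $|h|$ to be a large constant multiple of $\tau$ proves (10) for small $\tau$. For the remaining $\tau$, use the fact that Fisher information dominates inverse covariance.

The next lemma turns this average curvature into a bound valid throughout a neighbourhood of the true point.

**Lemma 4.** *For each $\theta\in(0,1)$ there is $\delta\in(0,1/4)$ with the following property. Let $L\ge1/\delta$, $\Lambda=L/\delta$ and $e^{-L/2}\le\tau\le1$. Let $X$ have the density $u$ obtained by blurring $f$ with covariance $\tau^2P+\Lambda^2P^\perp$. Then there is a symmetric matrix $\zeta=P\zeta P$, depending on $X$, such that*
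$$\mathbb E\zeta\succeq(1-\theta)\mathcal I_\tau,\qquad\|\zeta\|\le\frac{CL}{\tau^2},\qquad\mathbb E\|\zeta\|^2\le\frac{CL^{3/2}}{\tau^3}. \tag{11}$$
*Moreover, except with probability $Ce^{-L}$, we have $|P^\perp X|\le3\Lambda\sqrt L$, and*
$$-\nabla^2\log u(X')\succeq\zeta+\frac{I}{2\Lambda^2} \tag{12}$$
*for every $X'$ with $|P(X'-X)|\le2\delta\tau/L$ and $|P^\perp X'|\le3\Lambda\sqrt L$.*

*Proof.* The constants $C$ below do not depend on $\delta$. The bound on $P^\perp X$ is a Gaussian tail estimate.

For a smooth weight $\omega$ on $V^\perp$, with supremum norm $\|\omega\|$ on the unit ball, put
$$U_\omega(x)=\int f(p)\,\omega(P^\perp p)\,\varphi_\tau(x-Pp)\,dp,\qquad x\in V.$$
Thus $U_1=U$. Let $\mu$ be the image under $P$ of the finite measure $|Df|$. With $x=PX$, define
$$\Xi=\min\Big\{\sqrt L,\ \frac{\tau(\mu*\varphi_{2\tau})(x)}{U(x)}\Big\}.$$
Since $x$ has density $U$, we have $\mathbb E\,\Xi\le C\tau$.

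The derivatives of $U_\omega$ can be bounded in two ways. First, one derivative can be moved onto $f$, because $\omega$ is constant along $V$. For $j=1,2,3$ and $|x'-x|\le\tau$, this gives
$$\tau^j|\nabla^jU_\omega(x')|\le C\|\omega\|\,\tau(\mu*\varphi_{2\tau})(x).$$

Second, let $Z=(x-Pp)/\tau$, and call $x$ *typical* if $\mathbb E[e^{|Z|^2/4}\mid x]\le e^L$. This fails with probability at most $2^{d/2}e^{-L}$. For typical $x$, Jensen's inequality gives $\mathbb E[e^{|Z|^2/(4L)}\mid x]\le e$. Now
$$\frac{U_\omega(x+\tau h)}{U(x)}=\mathbb E\big[\omega(P^\perp p)\,e^{-h^TZ-|h|^2/2}\mid x\big].$$
For $|x'-x|\le\tau/\sqrt L$, it follows that $U(x')\asymp U(x)$ and $\tau^j|\nabla^jU_\omega(x')|\le C\|\omega\|L^{j/2}U(x)$.

Combining the two bounds, for typical $x$ and such $x'$,
$$\tau^j|\nabla^jU_\omega(x')|\le C\|\omega\|\,L^{(j-1)/2}\,\Xi\,U(x'),\qquad j=1,2,3. \tag{13}$$
Let $\psi=-\nabla^2\log U$. Since $\Xi\le\sqrt L$, (13) gives
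$$\|\psi(x)\|\le C\sqrt L\,\Xi/\tau^2,\qquad|\nabla\psi(x')|\le CL\,\Xi/\tau^3.$$
Hence $\|\psi(x')-\psi(x)\|\le C\delta\,\Xi/\tau^2$ when $|x'-x|\le2\delta\tau/L$.

For $y\in V^\perp$, the full density is
$$u(x',y)=\varphi_\Lambda(y)\,U_{\omega_y}(x'),\qquad\omega_y(q)=e^{(y^Tq-|q|^2/2)/\Lambda^2}.$$
If $|y|\le3\Lambda\sqrt L$, then $\|\omega_y-1\|\le C\delta/\sqrt L$ and $\|\nabla_y\omega_y\|\le C/\Lambda^2$. Applying (13) to these weights, the blocks of $-\nabla^2\log u(x',y)$ satisfy the following:

- The $V$ block differs from $\psi(x')$ by at most $C\delta\,\Xi/\tau^2$.
- The mixed block has norm at most $C\Xi/(\tau\Lambda^2)$.
- The $V^\perp$ block is $\Lambda^{-2}I$ minus $\Lambda^{-4}$ times the covariance of a vector in the unit ball. It is therefore at least $\frac34\Lambda^{-2}I$.

The mixed block can be absorbed at a cost of $\frac14\Lambda^{-2}$ on $V^\perp$ and $C\Xi^2/(\tau\Lambda)^2\le C\delta\,\Xi/\tau^2$ on $V$. So (12) holds for typical $x$, with
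$$\zeta=\mathbf 1_{\{x\text{ typical}\}}\big(\psi(x)-C\delta\,\Xi\,\tau^{-2}P\big)-\frac{P}{2\Lambda^2}.$$

The norm bounds in (11) follow from $\Xi\le\sqrt L$ and $\mathbb E\,\Xi\le C\tau$. Finally, $\mathbb E\psi(x)=\mathcal I_\tau$ and $\psi\preceq\tau^{-2}P$, so
$$\mathbb E\zeta\succeq\mathcal I_\tau-C(e^{-L}\tau^{-2}+\delta/\tau)P\succeq\mathcal I_\tau-(C\delta/\tau)P .$$
By (10), a small enough $\delta$ gives the first bound in (11). ∎

The covariance formula used for the $V^\perp$ block also shows that an isotropic blur $t^2I$ gives
$$-\nabla^2\log u\succeq(t^{-2}-t^{-4})I\quad\text{everywhere}. \tag{14}$$

### 3. Concentration

We use the matrix Bernstein inequality [16]. For independent centred symmetric $n\times n$ matrices with $\|X_k\|\le a$ and $\|\sum_k\mathbb EX_k^2\|\le s$,
$$\Pr\Big(\Big\|\sum_kX_k\Big\|\ge\theta\Big)\le2n\exp\Big(-\frac{\theta^2/2}{s+a\theta/3}\Big).$$

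Suppose that $\sum_kP_k/\tau_k\preceq CQ$. Let $\zeta_k=P_k\zeta_kP_k$ be independent symmetric matrices satisfying
$$\mathrm{tr}(P_kQ^{-1})\,\max\big\{\|\zeta_k\|,\ \tau_k\mathbb E\|\zeta_k\|^2\big\}\le\alpha .$$
Then $Q^{-1/2}\zeta_kQ^{-1/2}$ has norm at most $\alpha$, and its expected square is at most $(\alpha/\tau_k)Q^{-1/2}P_kQ^{-1/2}$. Hence, for $0<\theta\le1$,
$$\sum_k\zeta_k\succeq\sum_k\mathbb E\zeta_k-\theta Q\quad\text{except with probability }2ne^{-c\theta^2/\alpha}. \tag{15}$$

### 4. Removing the Blur

Since $P_k\preceq\ell_k^2B^{-1}$, the pairs with $\ell_k<c_1/N$ contribute at most $c_1|\mathcal V|B^{-1}$ to the sum in (6). Choose $c_1$ small and discard these pairs; (6) remains true.

Take $\delta$ from Lemma 4 with $\theta=1/2$. Set
$$L=C_0\log2N,\qquad\Lambda=L/\delta,\qquad\gamma_*=C_*L^3,$$
with $C_0$ and $C_*$ sufficiently large.

Give each agent an independent label, uniform on $\mathcal V\cup\{0\}$. For $\gamma\ge\gamma_*$ put $\tau_k=\gamma\ell_k$. In *stage $\gamma$*, the blur covariance of agent $i$ is:

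- $4I$, if its label is $0$;
- $\tau_k^2P_V+\Lambda^2P_V^\perp$, if its label is $V$ and $k=(i,V)$ is a retained pair with $\tau_k\le1$, in which case the agent is called *active*;
- $\Lambda^2I$ otherwise.

These covariances do not increase as $\gamma$ decreases. Every retained pair has $\tau_k\ge1/N\ge e^{-L/2}$, so Lemma 4 applies to active agents.

For a retained pair $k=(i,V)$, define $\zeta_k$ as follows. If $\tau_k\le1$ and the label is $V$, use the matrix of Lemma 4. If $1<\tau_k\le\Lambda^2$ and the label is $0$, put $\zeta_k=P_k/(8|\mathcal V|\tau_k)$. In all other cases put $\zeta_k=0$.

By (12) and (14), except with probability $CNe^{-L}$, the Hessian of the negative log posterior is at least
$$J+\frac{I}{2\Lambda^2}+\sum_k\zeta_k \tag{16}$$
at every point whose active blocks lie in the neighbourhoods of Lemma 4.

By (10) and (11), the mean of (16) is at least $J+c\sum_kP_k/\tau_k$. Here the identity term accounts for the pairs with $\tau_k>\Lambda^2$. By (6), this mean is at least $2c_2B^{-1}/\gamma$, for a constant $c_2>0$ independent of $C_*$.

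Apply (15) separately for each $V$, with $Q=B^{-1}/\gamma$. For fixed $V$ the matrices $\zeta_k$ are independent, and $\mathrm{tr}(P_kQ^{-1})=\tau_k^2/\gamma$. We may thus take $\alpha=CL^2/\gamma\le C/(C_*L)$. It follows that (16) is at least
$$Q_\gamma=c_2B^{-1}/\gamma,$$
except with probability $CNe^{-L}$.

*Start.* Let $\gamma_0=2^m\gamma_*$, with $m\ge0$ minimal such that $\gamma_0c_1/N>\Lambda^2$. Then $\gamma_0\le CN\gamma_*$ and $m\le C\log2N$. In stage $\gamma_0$ no agent is active and all $\zeta_k$ vanish. This stage is $(Q_{\gamma_0},0)$-localized, with $\mathcal C=\mathbb R^n$.

*Step.* Suppose that stage $2\gamma$ is $(Q_{2\gamma},\varepsilon)$-localized, with $\gamma\ge\gamma_*$. Transfer the estimator of Lemma 3(i) to stage $\gamma$. Except with probability $\varepsilon+CNe^{-L}$, it satisfies
$$|P_k(\hat x-x)|\le C\sqrt{L\gamma}\,\ell_k\le\delta\tau_k/L\quad\text{for all }k,$$
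where the last inequality uses $\gamma\ge C_*L^3$.

Let $\mathcal C$ be the convex set of $x'$ such that, for every active agent $i$ and its pair $k=(i,V)$,
$$|P_k(x'-\hat x)|\le\delta\tau_k/L,\qquad|P_V^\perp x_i'|\le3\Lambda\sqrt L .$$
If $x\in\mathcal C$, then all of $\mathcal C$ lies in the neighbourhoods of Lemma 4. The observer replaces $\mathcal C$ by the empty set if the Hessian bound $Q_\gamma$ fails anywhere on it. This shows that stage $\gamma$ is $(Q_\gamma,\varepsilon+CNe^{-L})$-localized.

*End.* After $m$ steps, stage $\gamma_*$ is $(Q_{\gamma_*},N^{-2})$-localized, provided that $C_0$ is large. Lemma 3(ii), transferred to the original problem, gives
$$M\preceq C(\gamma_*+\gamma_0/N)B\preceq C\log^3(2N)\,B .$$
This completes the proof of Theorem 1. ∎

## Appendix D: Derivation of the Exact Constant

Throughout, $V=\mathbb R^d$. By continuity of $M$, $B$ and $\rho$ in $K$, we may assume $K\succ0$.

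### 1. Information of the Blurred Map

Let $u=\mathbf 1_{\mathcal R}*\varphi_\sigma$ and let $Z$ be standard Gaussian. The divergence theorem gives
$$\sigma A\,\mathcal I_\sigma=\int_{\partial\mathcal R}\nu(q)\,\mathbb E\big[-\sigma\nabla\log u(q+\sigma Z)\big]^T\,dq .$$
At almost every $q$, the set $(\mathcal R-q)/\sigma$ converges to a half-space. The vector inside the expectation then tends to $\nu\,(\varphi/\Phi)(-\nu^TZ)$, whose mean is $\kappa\nu$.

To justify dominated convergence, note that $\sigma\nabla\log u$ is the mean of a standard Gaussian vector conditioned on an event of probability $u$. Jensen's inequality gives $\sigma|\nabla\log u|\le2\sqrt{\log(2^{d/2}/u)}$. The Lipschitz boundary gives $u(q+\sigma Z)\ge ce^{-|Z|^2}$. Hence
$$\mathcal I_\sigma\sim\frac{\kappa}{\sigma A}\int_{\partial\mathcal R}\nu\nu^T=J_{\mathcal R}(\sigma^2I). \tag{17}$$

### 2. Estimating the Blurred Positions

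From now on $\mathcal I_\tau$ also denotes $I_N\otimes\mathcal I_\tau$. Put $y=p+\sigma\eta$, so that $z=y+b$. Let
$$M_y=\mathbb E\,\mathrm{Cov}(y\mid z),\qquad S_\tau=(K^{-1}+\mathcal I_\tau)^{-1}.$$
The density of $y$ is smooth, so the ordinary BCRB gives $M_y\succeq S_\sigma$.

For the reverse inequality, consider the blurred problems with $H=K^{-1/2}$ and blur $\tau^2I$. At $\tau=\sigma$ their MMSE matrix is $M_y$. By (10) and the definition of $\rho$,
$$\mathrm{tr}\,(S_\tau)_{ii}\le C\rho\sigma\tau\le C\rho\tau^2\qquad(\sigma\le\tau\le1).$$
By (14), the problem with $\tau=2$ is $(Q_0,0)$-localized, with $Q_0^{-1}\preceq(C/\sigma)S_\sigma$. The diagonal blocks of $Q_0^{-1}$ are $O(\rho)$.

Fix $\theta\in(0,1/4)$, take $\delta$ from Lemma 4, and put $L=4\log(N/\sigma)$. Repeat the induction of Appendix C with all agents active. Start at $\tau=2$ and descend through the values $2^j\sigma\le1$.

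At each step, Lemma 3(i) supplies errors of at most $C\sqrt{L\rho}\,\tau$. This is eventually below $\delta\tau/L$, because $\rho L^3\to0$. Inequality (15) applies with $Q=S_\tau^{-1}$ and $\alpha=C\rho L^{3/2}=o(1/L)$. Each problem is therefore $((1-2\theta)S_\tau^{-1},\varepsilon)$-localized, with
$$\varepsilon\le CN\log(2/\sigma)\,e^{-L}=o(\sigma^2).$$
Lemma 3(ii) gives $M_y\preceq((1-2\theta)^{-1}+o(1))S_\sigma$. Since $\theta$ is arbitrary, $M_y\sim S_\sigma$.

### 3. Returning to the Positions

Let $s(y)$ be the gradient of the log density of $y$. Its covariance is $\mathcal I_\sigma$, and the standard Gaussian identities are
$$\mathbb E[p\mid y]=y+\sigma^2s(y),\qquad\mathbb E\,\mathrm{Cov}(p\mid y)=\sigma^2I-\sigma^4\mathcal I_\sigma .$$
The law of total covariance gives
$$M=\sigma^2I-\sigma^4\mathcal I_\sigma+\mathbb E\,\mathrm{Cov}\big(y+\sigma^2s(y)\mid z\big).$$
Since $\|\sigma^4\mathcal I_\sigma\|=O(\sigma^3)$, Cauchy–Schwarz yields
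$$M\sim\sigma^2I+M_y\sim\sigma^2I+S_\sigma .$$

Apply the same computation to a Gaussian prior with covariance $\mathcal I_\sigma^{-1}-\sigma^2I$. For that prior, $M_y=S_\sigma$ exactly, and the position MMSE matrix is asymptotic to $\tilde B=(J+\mathcal I_\sigma)^{-1}$. Therefore
$$\tilde B\sim\sigma^2I+S_\sigma\sim M.$$

As $\rho\to0$, we have $\tilde B_{ii}\sim\sigma^2I$ uniformly in $i$. Then (17) gives $T(\tilde B)\sim\tilde B$, and (5) gives $B\sim\tilde B$. This proves (4). ∎
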